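\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D_h}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title[Nonconvergence of mirror descent in optimal control]{Mirror Descent for Convex Optimal Control: Only Quadratic Mirror Maps Guarantee Convergent Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider explicit mirror descent for convex finite-horizon optimal control problems with a compact control set. The cost is known to converge at the rate $O(1/n)$, and we ask whether the controls and the state trajectories converge. We prove that the trajectories converge for all convex problems if and only if the mirror map is quadratic. For every other smooth, uniformly convex mirror map, the entropy included, we construct a linear system with four states and smooth convex costs whose computed terminal state oscillates forever. This happens for an open set of initial guesses and all sufficiently small step sizes. The controls in the same example do not converge in measure, even when the mirror map is quadratic. We then prove strong convergence of the controls, with no uniqueness or bang-bang assumption, for three classes of problems: terminal-cost problems, problems with a strongly convex state cost and polyhedral constraints, and linear-quadratic problems with a steep mirror map.
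\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for optimal control repeat a forward sweep for the state, a backward sweep for the adjoint, and a pointwise update of the control \cite{CL}. Feng and Lu \cite{FL} analyzed the version in which the update is an explicit mirror step with a uniformly convex mirror map $h$. For convex problems with an added penalty $\tau\int h(u_t)\dd t$, $\tau>0$, their estimates give geometric convergence of the cost and of the control. For the problem as originally posed, $\tau=0$, they give the rate $O(1/n)$ for the cost.

The output of the method, however, is a control and its trajectory. In this paper we determine whether these converge when $\tau=0$. Two classical facts suggest that at least the trajectories should. For a quadratic mirror map the controls converge weakly, and hence the states converge uniformly. For any uniformly convex $h\in C^1(U)$, the iterates converge on every fixed time discretization.

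Our main result (Theorems~\ref{thm:main} and~\ref{thm:char}) is that the quadratic case is the only one. Fix any compact convex control set with interior and any smooth, uniformly convex, nonquadratic $h$. We construct a convex problem
\[
\min_u\ \int_0^T f_t(x_t)\dd t+g(x_T),\qquad \dot x_t=B_tu_t+c_t,\qquad x_t\in\R^4,
\]
with $C^\infty$ data and a constant optimal control, on which the terminal states $x^n_T$ do not converge. The construction also applies to quadratic $h$ and then shows that the controls need not converge in measure. So no mirror map guarantees strong convergence of the controls. The conclusion is stable under perturbation of the initial guess, and it is not affected by reducing the step size.

The proof uses a cost that moves an oscillation of the control back and forth between two time intervals. The frequency doubles on each return, while the total loss of oscillation energy is negligible. One average of the dual variable $\nabla h(u^n)$ is almost conserved. If $\nabla h$ is nonlinear, the corresponding average of $u^n$ therefore depends on where the oscillation currently is, and this average is a component of $x_T^n$. The main difficulty is to produce infinitely many such transfers with four state variables and a cost that is local in time, and to keep the oscillating part of the control away from the constraint throughout.

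The example needs a running cost that is convex in a degenerate and nonquadratic way. Theorem~\ref{thm:pos} proves strong convergence of the controls in three standard situations where this does not occur. Singular arcs and nonunique optimal controls are allowed.

The paper proceeds as follows. Section~\ref{sec:form} states the assumptions and the algorithm, and Section~\ref{sec:diss} records the basic dissipation inequality. Section~\ref{sec:constr} constructs the control problem. Section~\ref{sec:struct} describes the shape of its iterates, and Section~\ref{sec:persist} shows that their oscillation persists. These estimates are combined in Section~\ref{sec:main}. Section~\ref{sec:pos} contains the convergence results, and Section~\ref{sec:ex} gives three examples.

\subsection*{Related work}

The analysis in \cite{FL} follows that of \cite{KSSZ} for measure-valued stochastic controls, where the unregularized rate also concerns the cost. For projected gradient methods, strong convergence of unregularized controls is known under growth conditions of bang-bang type \cite{Dunn,PV}. For quadratic objectives, convergence results are available for an implicit Bregman iteration \cite{PW} and for a dual gradient method \cite{Jin}. Part (iii) of Theorem~\ref{thm:pos} is close in spirit to these two works. Parts (i) and (ii) use the principle, going back to Visintin \cite{Vis}, that weak convergence to the boundary of a convex set is strong in the normal directions.

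In finite dimensions, mirror descent iterates converge under a continuity condition on the Bregman divergence \cite{BBT}. The counterexamples of \cite{BP,LW} use specially designed mirror maps. Here the mirror map is given in advance and may be analytic on a neighborhood of the control set.

In infinite dimensions, general weak convergence theorems assume either a unique solution or a condition such as weak sequential continuity of the gradient of the mirror map; see \cite{BBC} and \cite[Theorem 2.8]{BC}. The superposition operator $u\mapsto\nabla h(u)$ has this continuity only when $h$ is quadratic. Theorem~\ref{thm:char} shows that the conclusion itself fails for all other $h$. The underlying effect of oscillation on averages appears already in Opial's example in $L^p$ \cite{Opial}.

Weak but not strong convergence in Hilbert space was exhibited by Baillon \cite{Baillon} for gradient flows, by G\"uler \cite{Guler} for the proximal point method, and by Hundal \cite{Hundal} for alternating projections. The idea of turning the iterate slowly through a sequence of orthogonal directions is taken from these works. In them, the objective or the sets may be chosen freely in a sequence space, whereas ours must come from a finite-dimensional control system.

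\begin{notation}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T)$. A function is \emph{quadratic} if it is a polynomial of degree at most two.
\end{notation}

\section{Problem Formulation}\label{sec:form}

Let $U\subset\R^m$ be compact and convex with nonempty interior. Let $\cU$ be the set of measurable maps $u:[0,T]\to U$, which is weakly compact in $L^2$. We minimize over $\cU$ the cost
\[
J(u)=\int_0^T f_t(x_t,u_t)\dd t+g(x_T),\qquad \dot x_t=A_tx_t+B_tu_t+c_t,
\]
where $x_0\in\R^d$ is fixed.

\begin{assump}[Convex problem]\label{as:prob}
The coefficients $A,B,c$ are continuous. The functions $f_t$ and $g$ are convex and have Lipschitz gradients, uniformly in $t$. Both $f$ and $\nabla_{(x,u)}f$ are continuous in $(t,x,u)$.
\end{assump}

\begin{assump}[Mirror map]\label{as:h}
The function $h:U\to\R$ is continuous, $\sigma_h$-strongly convex for some $\sigma_h>0$, and of class $C^3$ in $\inte U$. Moreover, either $h\in C^1(U)$, or $h$ is \emph{steep}, meaning that $|\nabla h(u)|\to\infty$ as $u\to\partial U$.
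\end{assump}

\begin{remark}
The rates in \cite{FL} assume that the Hamiltonian is concave in $(x,u)$ for every adjoint value $p$. Letting $p\to\infty$ in opposite directions shows that the dynamics are then affine. Thus, for compact $U$, Assumption~\ref{as:prob} covers the convex setting of that paper. We admit steep maps in order to include the entropy.
\end{remark}

Set
\[
D_h(v\mid u)=h(v)-h(u)-\nabla h(u)\cdot(v-u),\qquad \cD(v\mid u)=\int_0^TD_h(v_t\mid u_t)\dd t.
\]
The algorithm starts from a continuous $u^0\in\cU$, with values in $\inte U$ if $h$ is steep. Given $u^n$ and its state $x^n$, it computes
\begin{gather}
\dot p^n_t=-A_t^\top p^n_t+\nabla_xf_t(x^n_t,u^n_t),\qquad p^n_T=-\nabla g(x^n_T),\qquad
\psi^n_t=B_t^\top p^n_t-\nabla_uf_t(x^n_t,u^n_t),\notag\\
u^{n+1}_t=\operatorname*{arg\,max}_{v\in U}\bigl\{\psi^n_t\cdot v-\lambda D_h(v\mid u^n_t)\bigr\}.\label{eq:alg}
\end{gather}
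This is \cite[Algorithm 1]{FL} with $\tau=0$. The iterates are continuous, because the maximizer is a Lipschitz function of $\nabla h(u^n_t)+\psi^n_t/\lambda$.

The functional $J$ is convex, its $L^2$ gradient is Lipschitz on $\cU$, and $\psi^n=-\nabla J(u^n)$. With $L=\operatorname{Lip}(\nabla J)/\sigma_h$ we have
\begin{equation}\label{eq:smooth}
J(v)\le J(u)+\langle\nabla J(u),v-u\rangle+L\,\cD(v\mid u).
\end{equation}
We always take $\lambda>0$ with $\lambda\ge L$. Optimal controls exist by weak compactness, and we write $J^*=\min J$.

\section{Energy Dissipation}\label{sec:diss}

Let $\xi^n=\nabla h(u^n)$. The optimality condition for \eqref{eq:alg} reads
\begin{equation}\label{eq:dual}
\xi^{n+1}=\xi^n+\lambda^{-1}\psi^n-\nu^n,\qquad \nu^n_t\cdot(u^{n+1}_t-v)\ge0\quad\text{for all }v\in U.
\end{equation}
The multiplier $\nu^n_t$ vanishes whenever $\xi^n_t+\lambda^{-1}\psi^n_t\in\nabla h(\inte U)$. For steep $h$ this is always the case. We use the standard estimate of \cite{BBT,FL} with the multiplier retained.

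\begin{lemma}[Dissipation inequality]\label{lem:diss}
For every $v\in\cU$,
\begin{equation}\label{eq:master}
\cD(v\mid u^n)-\cD(v\mid u^{n+1})\ge\lambda^{-1}\bigl(J(u^{n+1})-J(v)\bigr)+\langle\nu^n,u^{n+1}-v\rangle .
\end{equation}
Consequently $J(u^n)$ is nonincreasing, and so is $\cD(u^*\mid u^n)$ for every optimal $u^*$. Moreover,
\begin{equation}\label{eq:rate}
J(u^n)-J^*\le\frac\lambda n\,\cD(u^*\mid u^0),\qquad J(u^n)-J^*=o(1/n),
\end{equation}
and every weak cluster point of $(u^n)$ is optimal.
\end{lemma}

\begin{proof}
We have the three-point identity
\begin{equation}\label{eq:three}
\cD(v\mid u)-\cD(v\mid u')=\cD(u'\mid u)+\langle\nabla h(u')-\nabla h(u),v-u'\rangle.
\end{equation}
By \eqref{eq:dual}, the left side of \eqref{eq:master} therefore equals
\[
\cD(u^{n+1}\mid u^n)+\lambda^{-1}\langle\nabla J(u^n),u^{n+1}-v\rangle+\langle\nu^n,u^{n+1}-v\rangle.
\]
Now \eqref{eq:smooth} and convexity of $J$ give \eqref{eq:master}. The choices $v=u^n$ and $v=u^*$ give the two monotonicity statements. The second choice also gives $\sum_{n\ge1}(J(u^n)-J^*)\le\lambda\cD(u^*\mid u^0)$. The terms of this sum decrease, so \eqref{eq:rate} follows. Finally, $J$ is weakly lower semicontinuous.
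\end{proof}

\section{A Control Problem with Four States}\label{sec:constr}

In this section we fix $U$ and $h$ and construct the problem used in Theorem~\ref{thm:main}.

\subsection{Normalization}

The gradient $\nabla h$ is a $C^2$ diffeomorphism of $\inte U$ onto a connected open set. Its inverse is $\nabla h^*$, where $h^*$ is the convex conjugate. Choose $\bar u\in\inte U$ and a unit vector $\beta\in\R^m$. If $h$ is not quadratic, then $h^*$ is not quadratic on $\nabla h(\inte U)$, and we make the choice so that
\[
\nabla^3h^*(\nabla h(\bar u))[\beta,\beta,\beta]>0.
\]
Translating the control and subtracting an affine function from $h$ do not affect the algorithm. We may thus assume $\bar u=0$, $h(0)=0$ and $\nabla h(0)=0$. Then $D_h(0\mid u)=h^*(\nabla h(u))$. Define
\[
\eta(\zeta)=\beta\cdot\nabla h^*(\zeta\beta),\qquad \eta_1=\eta'(0)>0,\qquad\eta_2=\eta''(0).
\]
If $h$ is not quadratic, then $\eta_2>0$. Fix $\rho>0$ such that $\{|\xi|\le2\rho\}\subset\nabla h(\inte U)$. On this ball $\nabla^2h^*$ is bounded and uniformly positive definite.

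The construction depends on one small amplitude $a>0$. Put
\[
\delta=a^3,\qquad r=\sqrt a,\qquad\gamma_k=\delta\,2^{-k/2}\quad(k\ge1),
\]
so that $\sum_k\gamma_k\le3\delta$. Through Section~\ref{sec:main}, the constants $C$ and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ depend only on $U,h,\bar u,\beta$. The symbol $o(\cdot)$ refers to $a\to0$, and $a$ is taken sufficiently small.

\subsection{Cells and dynamics}

Let $T=6$. We define finite families $\cC_k$ of closed intervals, called \emph{cells}. Set $\cC_1=\{[2,3]\}$ and $\cC_2=\{[4,5]\}$. From each $I\in\cC_k$ remove the open concentric interval of length $\gamma_k|I|$. The two remaining intervals are the \emph{children} of $I$, and all these children form $\cC_{k+2}$. The cells of $\cC_k$ have a common length $\ell_k$, comparable to $2^{-k/2}$. Write
\[
\Omega_k=\bigcup_{I\in\cC_k}I,\qquad M_k=\Omega_k\setminus\Omega_{k+2},\qquad
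\Lambda_k=[0,1]\cup\Omega_k\cup\Omega_{k+1},\qquad\Gamma_k=(0,6)\setminus\Lambda_k.
\]
The sets $M_k$ and $\Gamma_k$ are finite unions of open intervals, and
\[
\Gamma_{k+1}=\Gamma_k\cup M_k,\qquad|M_k|\le\gamma_k,\qquad|\Omega_k|\ge1-3\delta.
\]
Let $K=\bigcap_{k\text{ odd}}\Omega_k\subset[2,3]$. This is a Cantor set with $|K|\ge1-3\delta$. The function $E(t)=|K\cap[0,t]|$ is constant on each component of each $\Gamma_k$.

Choose smooth functions $w_k:[0,6]\to[-1,1]$ as follows.
\begin{itemize}
\item The function $w_0$ equals $1$ on $[0,1]$, is less than $1$ on $(1,6]$, and vanishes on $[1+\delta,6]$.
\item For $k\ge1$ and $I\in\cC_k$, the restriction of $w_k$ to $I$ is odd about the midpoint of $I$. It equals $1$ on the left child and $-1$ on the right child. Also, $w_k$ vanishes at distance at least $\delta$ from $\Omega_k$.
\end{itemize}
For a control $u$, write $y=\beta\cdot u$. The state $x=(Z,X,Y^1,Y^2)$ starts at $0$ and obeys
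\begin{equation}\label{eq:dyn}
\dot Z=w_0y,\qquad\dot X=(1-w_0)y,\qquad
\dot Y^1=\sum_{k\ge1\text{ odd}}\varepsilon_kw_ky,\qquad
\dot Y^2=\sum_{k\ge2\text{ even}}\varepsilon_kw_ky .
\end{equation}
The decreasing sequence $\varepsilon_k>0$, with $\sum_k\varepsilon_k\le1$, is chosen below. Set $S_t=X_t-E(t)Z_t$. For any cell $I=[t_1,t_2]$,
\begin{equation}\label{eq:cell}
\int_Iy=|K\cap I|\,Z_T+S_{t_2}-S_{t_1}.
\end{equation}

Let $V_k$ be the linear space of bounded measurable $u:[0,6]\to\R^m$ for which $S=0$ on $\Gamma_k$. Then $V_{k+1}\subset V_k$. Differentiating $S$ on the components of $\Gamma_k$ and using \eqref{eq:cell}, we see that $u\in V_k$ if and only if
\begin{equation}\label{eq:Vk}
y=0\text{ a.e. on }\Gamma_k,\qquad\int_Iy=|K\cap I|\int_0^1y\quad\text{for all }I\in\cC_k\cup\cC_{k+1}.
\end{equation}
The two children of a cell contain equal portions of $K$. Hence
\begin{equation}\label{eq:old}
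\int_0^6w_jy=\int_{\Omega_j}w_jy=0\qquad\text{for }u\in V_k,\ 1\le j<k.
\end{equation}

The amplitudes of the modes $w_k$ and $w_{k+1}$ are measured by
\[
\alpha_k(u)=\Bigl(\int_{\Omega_k}w_ky,\ \int_{\Omega_{k+1}}w_{k+1}y\Bigr).
\]
We read them off the terminal state through
\[
q_k(u)=\begin{cases}(Y^1_T/\varepsilon_k,\ Y^2_T/\varepsilon_{k+1}),&k\text{ odd},\\
(Y^2_T/\varepsilon_k,\ Y^1_T/\varepsilon_{k+1}),&k\text{ even}.\end{cases}
\]
Let $\hat q_k$ be defined in the same way, with the sums in \eqref{eq:dyn} restricted to indices at most $k+1$. By \eqref{eq:Vk} and \eqref{eq:old}, $\hat q_k=\alpha_k$ on $V_k$. This is why the two states $Y^1,Y^2$ can serve for all $k$.

\subsection{The cost}

A \emph{step} is a pair $i=(k,l)$ with $k\ge1$ and $0\le l\le N_k:=\lceil1/\gamma_k\rceil$. Steps are ordered lexicographically, and those with first entry $k$ form \emph{stage} $k$. Let $W_i\subset\R^2$ be the closed convex cone of points with polar angle in $[l\pi/(2N_k),\pi/2]$. During each stage these cones shrink from the positive quadrant to the ray $\{0\}\times[0,\infty)$.

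Let $g_i$ be the convolution of $(\dist(\cdot,W_i)-2\gamma_k)_+$ with a smooth even probability density supported in the ball of radius $\gamma_k$. It is smooth, convex and $1$-Lipschitz. It vanishes where $\dist(\cdot,W_i)\le\gamma_k$, and Jensen's inequality gives $g_i\ge(\dist(\cdot,W_i)-2\gamma_k)_+$.

Fix smooth convex functions $\varphi,\chi:\R\to[0,\infty)$ with zero sets $\{0\}$ and $[-1,1]$, and with all derivatives of positive order bounded. Fix smooth weights $\omega_k,\tilde\omega_k\ge0$ on $[0,6]$ that are positive exactly on $\Gamma_k$ and on $M_k$, respectively. Define
\[
P_k(u)=\int_0^6\omega_k(t)\varphi(S_t)\dd t,\qquad
Q_k(u)=\int_0^6\tilde\omega_k(t)\chi\Bigl(\frac{S_t}{r\ell_k}\Bigr)\dd t,\qquad
R_i(u)=g_i(q_k(u)).
\]
Both integrands are convex in $x$. They are smooth in $(t,x)$, because $E$ is constant on each of the finitely many intervals where the weight is positive. The cost is
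\begin{equation}\label{eq:cost}
J=\sum_i\kappa_i\Phi_i,\qquad\Phi_i=P_k+Q_k+R_i\quad\text{for }i=(k,l),
\end{equation}
with weights $\kappa_i>0$ to be chosen. The terms $R_i$ turn mode $k$ into mode $k+1$, and $P_k$ suppresses the earlier modes. The term $Q_k$ keeps the control small on the new cells while $P_{k+1}$ takes effect.

\begin{lemma}[Small penalties]\label{lem:small}
Given $\varepsilon_1,\dots,\varepsilon_{k+1}$, there is $s_k\in(0,\gamma_k]$ such that every $u\in\cU$ with $P_k(u)+Q_k(u)\le s_k$ satisfies $|\hat q_k(u)-\alpha_k(u)|\le\gamma_k$ and
\begin{equation}\label{eq:pins}
\Bigl|Z_T-\int_0^1y\Bigr|\le\gamma_k,\qquad
\sup_{\Gamma_k}|S|\le\gamma_k\ell_k,\qquad
\sup_{M_k}|S|\le2r\ell_k.
\end{equation}
\end{lemma}

\begin{proof}
Weak convergence in $\cU$ implies uniform convergence of $S$. Hence $P_k+Q_k$ and the four quantities to be bounded are weakly continuous on the weakly compact set $\cU$. If $P_k(u)+Q_k(u)=0$, then $u\in V_k$ and $|S|\le r\ell_k$ on $M_k$, so all four inequalities are strict. Compactness gives $s_k$.
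\end{proof}

Define the levels $\vartheta_i=\kappa_is_k$ for $i=(k,l)$, and put $\bar\vartheta_k=\vartheta_{(k,N_k)}$. Let $\|\Phi_i\|$ be an upper bound, on $\cU$, for the sum of the values of $P_k,Q_k,R_i$ and the $L^\infty$ norms of their gradients. Since $\sum_j\varepsilon_j\le1$, such a bound can be fixed once $\varepsilon_{k+1}$ is known. We take $\varepsilon_1=\frac12$, $\varepsilon_2=\frac14$ and choose the other constants in the order
\[
s_1,\ \kappa_{(1,0)},\dots,\kappa_{(1,N_1)},\ \varepsilon_3,\ s_2,\ \kappa_{(2,0)},\dots,\kappa_{(2,N_2)},\ \varepsilon_4,\ \dots
\]
so that the following hold.
\begin{enumerate}
\item[(C1)] The levels $\vartheta_i$ decrease, $\sum_i\kappa_i\le\delta$, and $\sum_{j>i}\kappa_j\|\Phi_j\|\le\gamma_k\vartheta_i$ for $i=(k,l)$.
\item[(C2)] For every $k$, $\ 6\bigl(1+\max_{v\in U}|v|\bigr)\sum_{j\ge k+2}\varepsilon_j\le\varepsilon_{k+1}\gamma_k\bar\vartheta_k$.
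\item[(C3)] The series for $B$, $f$ and $g$ converge locally uniformly with all derivatives. The first and second $x$-derivatives of $f$ and $g$ are bounded, $\|\nabla J\|_{L^\infty}\le\delta$ on $\cU$, and $L\le1$.
\end{enumerate}
To achieve this, dominate each sum by a geometric series. Each $\kappa_i$ and $\varepsilon_k$ is then subject to finitely many positive upper bounds, all determined by constants chosen earlier.

By (C2), $|q_k-\hat q_k|\le\gamma_k$ on $\cU$. Therefore, for $i=(k,l)$,
\begin{equation}\label{eq:Rzero}
u\in V_k\cap\cU\ \text{ and }\ \alpha_k(u)\in W_i\quad\Longrightarrow\quad P_k(u)=R_i(u)=0.
\end{equation}
Let $K_0=[0,1]\cup K$ and $u^\circ=\mathbf 1_{K_0}\beta$. By \eqref{eq:Vk}, $u^\circ$ belongs to every $V_k$, and then $\alpha_k(u^\circ)=0$ by \eqref{eq:old}. Thus $J^*=0$, and
\begin{equation}\label{eq:opt}
su^\circ\text{ is optimal for }|s|\le r_0:=\dist(0,\partial U).
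\end{equation}
In particular, the constant control $0$ is optimal.

\subsection{The initial guesses}

Define the small number $\mu$ by $\eta(\mu)=\int_2^3\eta(aw_1)\dd t$. Since $w_1$ is odd on $[2,3]$,
\begin{equation}\label{eq:mu}
\eta_1\mu=\tfrac12\eta_2a^2+o(a^2).
\end{equation}
Let $\mathcal O$ be the set of controls $u^0=\nabla h^*(\xi^0)$ with
\[
\xi^0=(aw_1+\mu w_0)\beta+\tilde\xi,\qquad\|\tilde\xi\|_{C^1}<\delta.
\]
This set is nonempty and open in $C^1([0,6];\inte U)$. For $u^0\in\mathcal O$,
\begin{equation}\label{eq:init}
\cD(0\mid u^0)=\tfrac12\eta_1a^2+o(a^2),\qquad\int_{\Gamma_1}D_h(0\mid u^0_t)\dd t\le C\delta.
\end{equation}

\section{Structure of the Iterates}\label{sec:struct}

Fix $u^0\in\mathcal O$ and $\lambda\ge1$, and write $\zeta^n=\beta\cdot\xi^n$. Let $n_i$ be the first $n$ with $J(u^n)\le\vartheta_i$. Put $\bar n_k=n_{(k,N_k)}$ and $\bar n_0=0$. The times $n_i$ are nondecreasing, and \eqref{eq:rate} and \eqref{eq:init} give
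\begin{equation}\label{eq:time}
n_i\le2\lambda/\vartheta_i.
\end{equation}
If $i=(k,l)$ and $n\ge n_i$, then $\Phi_i(u^n)\le s_k$. By Lemma~\ref{lem:small} and the lower bound for $g_i$,
\begin{equation}\label{eq:after}
u^n\text{ satisfies \eqref{eq:pins}}\quad\text{and}\quad\dist(\alpha_k(u^n),W_i)\le5\gamma_k\qquad(n\ge n_i).
\end{equation}

We have no pointwise information on $\Gamma_k$, where the constraint may be active. On $\Lambda_k$, the next lemma gives the form of the iterates during stage $k$.

\begin{lemma}[Shape of the iterates]\label{lem:shape}
Let $\bar n_{k-1}\le n\le\bar n_k$.
\begin{enumerate}
\item[(i)] On $\Lambda_k$ we have $|\xi^n-\zeta^n\beta|\le\delta$. On $[0,1]$, $\xi^n$ is constant up to $O(\delta)$. There are $b_k,b_{k+1}\in\R$ and vectors $\mu_I$, depending on $n$, such that
\begin{equation}\label{eq:shape}
\xi^n_t=\mu_I+b_jw_j(t)\beta+O(\gamma_k)\qquad\text{for }t\in I\in\cC_j,\ j\in\{k,k+1\}.
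\end{equation}
\item[(ii)] We have $|\xi^n|\le Ca$ on $[0,1]\cup\Omega_k$, and $|\xi^n|\le Cr$ on $\Omega_{k+1}$.
\item[(iii)] If $n=\bar n_k$, then $u^n$ is constant up to $O(\gamma_k)$ on each cell of $\cC_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the pairs $(k,n)$, with the hypothesis
\[
\mathrm H(k,n):\qquad
\begin{cases}
|\xi^n|\le\rho\text{ on }\Lambda_k,\\
\nu^{n'}=0\text{ on }\Lambda_k&\text{for }0\le n'<n,\\
\nabla Q_k(u^{n'})=0&\text{for }\bar n_{k-1}\le n'<n.
\end{cases}
\]
Clearly $\mathrm H(1,0)$ holds. Since $\Lambda_{k+1}\subset\Lambda_k$, $\mathrm H(k,\bar n_k)$ implies $\mathrm H(k+1,\bar n_k)$. We show that $\mathrm H(k,n)$ implies (i), (ii) and $\mathrm H(k,n+1)$. The hypothesis contains no constant $C$, so the constants do not grow along the induction.

\smallskip\noindent\textit{Step 1: Proof of (i).}
On $\Lambda_k$ we have $\xi^n=\xi^0-\lambda^{-1}\sum_{n'<n}\nabla J(u^{n'})$. Every gradient is parallel to $\beta$, which gives the first assertion. Each cell in \eqref{eq:shape} has length at most $C\ell_k$, and $\delta\ell_k\le C\gamma_k$. So $\xi^0$ has the required form.

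We first discard three parts of the sum of gradients.
\begin{itemize}
\item The terms of \eqref{eq:cost} from stages after $k$ contribute at most $\lambda^{-1}\bar n_k\gamma_k\bar\vartheta_k\le2\gamma_k$, by (C1) and \eqref{eq:time}.
\item The gradients of the remaining terminal terms are series in the functions $w_j\beta$. The part with $j\ge k+2$ contributes at most $2\gamma_k$, by (C2) and \eqref{eq:time}.
\item The terms $Q_k$ contribute nothing for $n'\ge\bar n_{k-1}$. If $k\ge2$, their contribution from $n'<\bar n_{k-1}$ is at most $2\gamma_{k-1}$, by the first item applied to stage $k-1$.
\end{itemize}
The running terms that remain have the form $\int\omega(s)\phi(S_s)\dd s$ with $\omega=0$ on $\Lambda_k$. The gradient of such a term at time $t$ is
\[
\beta\int_t^6\bigl(1-w_0(t)-E(s)w_0(t)\bigr)\,\omega(s)\phi'(S_s)\dd s,
\]
which is constant on each component of $\Lambda_k$. The functions $w_1,\dots,w_{k-1}$ are also constant on these components. Only $w_k$ and $w_{k+1}$ are left, and (i) follows.

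\smallskip\noindent\textit{Step 2: Proof of (ii).}
Since $0$ is optimal, $\cD(0\mid u^n)\le Ca^2$. Hence $\|u^n\|_{L^2}$ and $\|\xi^n\|_{L^2(\Lambda_k)}$ are at most $Ca$, and $|Z|+|S|\le Ca$ on $[0,6]$. Together with (i), this bounds $\xi^n$ on $[0,1]$.

The function $w_j$ has mean zero on each cell of $\cC_j$, and $\int_{\Omega_j}w_j^2\ge\frac12$. Pairing \eqref{eq:shape} with $w_j\beta$ over $\Omega_j$ thus gives $|b_j|\le Ca$. So $\xi^n$ varies by at most $Ca$ on each cell.

We claim that $|S|\le Ca\ell_k$ at the endpoints of the cells of $\cC_k$, and $|S|\le Cr\ell_k$ at those of $\cC_{k+1}$. For $k=1$ this was just shown. For $k\ge2$, these endpoints lie in $\overline{\Gamma}_{k-1}$ and in $\overline\Gamma_{k-1}\cup\overline M_{k-1}$, respectively. The claim then follows from \eqref{eq:after} for the last step of stage $k-1$.

By \eqref{eq:cell}, the mean of $y$ is $O(a)$ on the cells of $\cC_k$ and $O(r)$ on those of $\cC_{k+1}$. By continuity, $y$ equals its mean at some point of each cell. On $\Lambda_k$ we have $y=\eta(\zeta^n)+O(\delta)$, and hence
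\begin{equation}\label{eq:xiy}
|\xi^n|\le C(|y|+\delta)\quad\text{on }\Lambda_k.
\end{equation}
This bounds $\xi^n$ at one point of each cell, and therefore on the whole cell.

\smallskip\noindent\textit{Step 3: The next iterate.}
By Step 2, $|S|\le Ca\ell_k<r\ell_k$ on all of $\Omega_k$. Hence $\nabla Q_k(u^n)=0$. By (ii) and (C3), $|\xi^n+\lambda^{-1}\psi^n|\le Cr+\delta\le\rho$ on $\Lambda_k$. So $\nu^n=0$ and $|\xi^{n+1}|\le\rho$ there. This is $\mathrm H(k,n+1)$.

\smallskip\noindent\textit{Step 4: Proof of (iii).}
The last cone of stage $k$ is the vertical ray, so \eqref{eq:after} gives $\int_{\Omega_k}w_ky=O(\gamma_k)$. By \eqref{eq:shape}, this integral equals
\[
\sum_{I\in\cC_k}\int_Iw_k\,\beta\cdot\bigl(\nabla h^*(\mu_I+b_kw_k\beta)-\nabla h^*(\mu_I)\bigr)\dd t+O(\gamma_k).
\]
All arguments of $\nabla h^*$ lie in the ball of radius $2\rho$. The integrand therefore has the sign of $b_k$ and modulus at least $|b_k|w_k^2/C$. Hence $b_k=O(\gamma_k)$, which proves (iii).
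\end{proof}

\section{Persistence of the Oscillation}\label{sec:persist}

We now show that the whole run brings the iterate closer to the optimal control $0$ by only $O(a^3)$ in Bregman divergence. The initial divergence is of order $a^2$. For a step $i$, let $n_i^-$ be the time $n_j$ of the preceding step $j$, with $n^-_{(1,0)}=0$.

\begin{lemma}[Comparison controls]\label{lem:comp}
For each step $i=(k,l)$ there is a control $v$ such that
\[
v=0\text{ on }\Gamma_k,\qquad|v-u^{n_i^-}|\le C\gamma_k\text{ on }\Lambda_k,\qquad2v\in\cU,\qquad J(2v)\le\vartheta_i.
\]
\end{lemma}

\begin{proof}
Write $u=u^{n_i^-}$.

\smallskip\noindent\textit{Step 1: The constraints of step $i$ almost hold.}
We claim that
\begin{equation}\label{eq:almost}
\Bigl|\int_Iy-|K\cap I|\int_0^1y\Bigr|\le C\gamma_k|I|\quad(I\in\cC_k\cup\cC_{k+1}),\qquad
\dist(\alpha_k(u),W_i)\le C\gamma_k.
\end{equation}
For $l\ge1$, this follows from \eqref{eq:cell} and from \eqref{eq:after} for the preceding step, since the angles of consecutive cones differ by $O(\gamma_k)$. For $i=(1,0)$, it follows from the definition of $\mu$ and from $w_1\eta(aw_1)\ge0$.

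Let $l=0$ and $k\ge2$, so that $u=u^{\bar n_{k-1}}$. By \eqref{eq:after}, the first inequality in \eqref{eq:almost} holds for the cells of $\cC_{k-1}$ and $\cC_k$. By Lemma~\ref{lem:shape}(iii), $y$ is constant up to $O(\gamma_k)$ on each $I\in\cC_{k-1}$. A child $I'$ of $I$ satisfies $|K\cap I'|=\frac12|K\cap I|$ and $|I'|=\frac12(1-\gamma_{k-1})|I|$. So the inequality passes to the children, which form $\cC_{k+1}$.

Since $y$ is almost constant on these children, the second component of $\alpha_k(u)$ is $O(\gamma_k)$. The first component of $\alpha_k(u)$ is the second component of $\alpha_{k-1}(u)$, which is at least $-5\gamma_{k-1}$. As $W_i$ is the positive quadrant, \eqref{eq:almost} follows.

\smallskip\noindent\textit{Step 2: Correction.}
Set
\[
v=u\mathbf 1_{\Lambda_k}+\Bigl(\sum_{I\in\cC_k\cup\cC_{k+1}}d_I\mathbf 1_I+d_kw_k\mathbf 1_{\Omega_k}+d_{k+1}w_{k+1}\mathbf 1_{\Omega_{k+1}}\Bigr)\beta.
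\]
The numbers $d_I$ do not affect $\alpha_k$, and $d_k,d_{k+1}$ do not affect the cell means. By \eqref{eq:Vk} and \eqref{eq:almost}, we can choose all of them of size $O(\gamma_k)$ so that $v\in V_k$ and $\alpha_k(v)\in W_i$. The control $2v$ has the same two properties. Lemma~\ref{lem:shape}(ii) gives $|v|\le Cr$, so $2v\in\cU$.

\smallskip\noindent\textit{Step 3: The cost of $2v$.}
Let $j=(k',l')\le i$. Then $2v\in V_{k'}$, and we check that $\alpha_{k'}(2v)\in W_j$. If $k'=k$, this holds because $W_i\subset W_j$. If $k'=k-1$, then \eqref{eq:old} shows that $\alpha_{k'}(2v)$ lies on the vertical ray. If $k'\le k-2$, it is zero. By \eqref{eq:Rzero}, $P_{k'}(2v)=R_j(2v)=0$.

For $k'<k$ we have $M_{k'}\subset\Gamma_k$, so $Q_{k'}(2v)=0$. Finally, $|v|\le Ca$ on $[0,1]\cup\Omega_k$, and the function $S$ associated with $2v$ vanishes at the endpoints of the cells of $\cC_k$. Hence $|S|\le Ca\ell_k$ on $M_k$, and $Q_k(2v)=0$. Thus $\Phi_j(2v)=0$ for all $j\le i$, and (C1) gives $J(2v)\le\vartheta_i$.
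\end{proof}

Let $\mathcal E_k(u)=\int_{\Gamma_k}D_h(0\mid u_t)\dd t$.

\begin{lemma}[Almost conserved quantities]\label{lem:cons}
For every $k\ge1$ and $n=\bar n_k$,
\begin{equation}\label{eq:cons}
\int_{\Lambda_k}h^*(\xi^n_t)\dd t=\cD(0\mid u^0)+O(\delta),\qquad\int_{K_0}\zeta^n_t\dd t=\mu+O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: One step.}
Fix $i=(k,l)$, and put $u=u^{n_i^-}$ and $u'=u^{n_i}$. By \eqref{eq:three}, the function
\[
\Delta(z)=\cD(z\mid u)-\cD(z\mid u')
\]
is affine in $z\in\cU$. Take $v$ from Lemma~\ref{lem:comp} and sum \eqref{eq:master}, with the control $2v$, over $n_i^-\le n<n_i$. We have $J(u^{n+1})>\vartheta_i\ge J(2v)$ for every term except the last. Hence $\Delta(2v)\ge-\vartheta_i$, and this also holds if the range of $n$ is empty. It follows that
\[
\Delta(0)=2\Delta(v)-\Delta(2v)\le2\Delta(v)+\vartheta_i.
\]
On $\Lambda_k$ we have $D_h(v_t\mid u_t)\le C\gamma_k^2$ and $D_h(v_t\mid u'_t)\ge0$. On $\Gamma_k$ we have $v=0$. Therefore
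\begin{equation}\label{eq:onestep}
\cD(0\mid u)-\cD(0\mid u')\le C\gamma_k^2+\vartheta_i+2\mathcal E_k(u)-2\mathcal E_k(u').
\end{equation}

\smallskip\noindent\textit{Step 2: Summation.}
Stage $k$ has at most $C/\gamma_k$ steps, and the terms $\mathcal E_k$ telescope within it. At a change of stage, Lemma~\ref{lem:shape}(ii) and $|M_k|\le\gamma_k$ give
\[
\mathcal E_{k+1}(u^{\bar n_k})\le\mathcal E_k(u^{\bar n_k})+C\gamma_k.
\]
We sum \eqref{eq:onestep} over the first $k$ stages and use \eqref{eq:init}, $\sum_k\gamma_k\le3\delta$ and $\sum_i\vartheta_i\le\delta$. For $n=\bar n_k$ this yields
\begin{equation}\label{eq:total}
\bigl[\cD(0\mid u^0)-\cD(0\mid u^n)\bigr]+2\mathcal E_k(u^n)\le C\delta.
\end{equation}
Both terms on the left are nonnegative, so each is $O(\delta)$. This proves the first identity in \eqref{eq:cons}.

\smallskip\noindent\textit{Step 3: The dual average.}
By \eqref{eq:opt}, Lemma~\ref{lem:diss} and \eqref{eq:total},
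\[
0\le\cD(\pm r_0u^\circ\mid u^0)-\cD(\pm r_0u^\circ\mid u^n)\le C\delta\pm r_0\langle\xi^n-\xi^0,u^\circ\rangle.
\]
Since $\int_Kw_1=0$, we have $\langle\xi^0,u^\circ\rangle=\mu+O(\delta)$. The second identity follows.
\end{proof}

\section{Nonconvergence of the Iterates}\label{sec:main}

\begin{theorem}[Nonconvergence]\label{thm:main}
Let $U\subset\R^m$ be compact and convex with nonempty interior, and let $h$ satisfy Assumption~\ref{as:h}. There is a problem satisfying Assumption~\ref{as:prob} with $d=4$, $A=0$, $C^\infty$ data, a running cost independent of $u$, a constant optimal control, and $L\le1$. For this problem there is a nonempty open set $\mathcal O\subset C^1([0,T];\inte U)$ such that the following hold for all $u^0\in\mathcal O$ and all $\lambda\ge1$.
\begin{itemize}
\item[(i)] The controls $u^n$ do not converge in measure. If $h\in C^1(U)$, no subsequence converges in measure.
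\item[(ii)] If $h$ is not quadratic, the terminal states $x^n_T$ do not converge. In particular, the controls do not converge weakly.
\end{itemize}
\end{theorem}

When $h\in C^1(U)$, this problem satisfies all of Assumptions 1--3 of \cite{FL}, by (C3).

\begin{proof}
We use the problem of Section~\ref{sec:constr}. Let $n=\bar n_k$, and let $y,\zeta,Z_T$ refer to $u^n$.

\smallskip\noindent\textit{Step 1: A formula for $Z_T$.}
Lemma~\ref{lem:shape}(ii), applied to stages $k$ and $k+1$, gives $|\xi^n|\le Ca$ on $\Lambda_k$. Since $\delta=a^3$, Taylor expansion gives, uniformly on $\Lambda_k$,
\begin{equation}\label{eq:taylor}
y=\eta_1\zeta+\tfrac12\eta_2\zeta^2+o(a^2),\qquad h^*(\xi^n)=\tfrac12\eta_1\zeta^2+o(a^2).
\end{equation}
By \eqref{eq:after}, $\int_0^1y=Z_T+O(\delta)$. Let $j$ be the odd one of $k$ and $k+1$. Summing \eqref{eq:cell} over $\cC_j$ and using $|\Omega_j\setminus K|\le3\delta$, we also get $\int_Ky=Z_T+O(\delta)$. Now integrate the first expansion in \eqref{eq:taylor} over $K_0\subset\Lambda_k$. With \eqref{eq:cons} and \eqref{eq:mu}, this gives
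\begin{equation}\label{eq:Z}
Z_T=\frac{\eta_2}4\Bigl(a^2+\int_{K_0}\zeta^2\dd t\Bigr)+o(a^2).
\end{equation}
In particular, $Z_T=O(a^2)$.

\smallskip\noindent\textit{Step 2: Location of the oscillation.}
By Lemma~\ref{lem:shape}(i) and (iii), $y$ is constant up to $O(\delta)$ on $[0,1]$ and on each cell of $\cC_k$. Its mean on each of these intervals is $O(|Z_T|+\delta)$. By \eqref{eq:xiy},
\begin{equation}\label{eq:quiet}
|\xi^n|\le Ca^2\quad\text{on }[0,1]\cup\Omega_k.
\end{equation}
On the other hand, \eqref{eq:cons}, \eqref{eq:init} and \eqref{eq:taylor} give $\int_{\Lambda_k}\zeta^2=a^2+o(a^2)$. Hence
\begin{equation}\label{eq:loud}
\int_{\Omega_{k+1}}\zeta^2\dd t=a^2+o(a^2).
\end{equation}

\smallskip\noindent\textit{Step 3: The controls.}
If $k$ is odd, then $\Omega_{k+1}\subset[4,5]$, and \eqref{eq:loud} gives $\|u^{\bar n_k}\|_{L^2(4,5)}\ge a/C$. If $k$ is even, then $\Omega_k$ fills $[4,5]$ up to measure $3\delta$, and \eqref{eq:quiet} gives $\|u^{\bar n_k}\|_{L^2(4,5)}\le Ca^{3/2}$. All estimates are uniform in $k$, $u^0$ and $\lambda$, so we may fix $a$ small enough that these two bounds are separated.

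Then $\bar n_k$ is strictly increasing, and $(u^n)$ does not converge in $L^2$. Since $U$ is bounded, it does not converge in measure.

Suppose that $h\in C^1(U)$ and that a subsequence converges in measure to $u^*$. Then $u^*$ is optimal, and $\cD(u^*\mid u^n)\to0$ along the subsequence. By Lemma~\ref{lem:diss} the whole sequence converges, a contradiction. This proves (i).

\smallskip\noindent\textit{Step 4: The states.}
If $k$ is odd, then $K\subset\Omega_k$. If $k$ is even, then $K\subset\Omega_{k+1}$ and $|\Omega_{k+1}\setminus K|\le3\delta$. Inserting \eqref{eq:quiet} and \eqref{eq:loud} into \eqref{eq:Z}, we find that at iteration $\bar n_k$,
\[
Z_T=\begin{cases}\frac14\eta_2a^2+o(a^2),&k\text{ odd},\\[2pt]
\frac12\eta_2a^2+o(a^2),&k\text{ even}.\end{cases}
\]
If $h$ is not quadratic, then $\eta_2>0$, and the two ranges are separated once $a$ is small. This proves (ii).
\end{proof}

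\begin{theorem}[Characterization of quadratic mirror maps]\label{thm:char}
Under Assumption~\ref{as:h}, the following are equivalent.
\begin{itemize}
\item[(i)] The mirror map $h$ is quadratic.
\item[(ii)] For every convex problem, every initial guess and every $\lambda\ge L$, the controls converge weakly to an optimal control and the states converge uniformly.
\item[(iii)] For every convex problem with $d=4$ and $C^\infty$ data, and every $C^1$ initial guess, the terminal states converge for all sufficiently large $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the classical argument of \cite{Opial}. Let $u^*$ and $u^{**}$ be weak cluster points. Both are optimal, so $\cD(u^*\mid u^n)-\cD(u^{**}\mid u^n)$ converges. Hence $\langle\nabla h(u^n),u^*-u^{**}\rangle$ converges. Since $\nabla h$ is affine, we can pass to the limit along the two subsequences and obtain $\langle\nabla h(u^*)-\nabla h(u^{**}),u^*-u^{**}\rangle=0$. Thus $u^*=u^{**}$. Weak convergence in $\cU$ implies uniform convergence of the states.

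Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for variable parameters $\lambda_n\ge1$ with $\sum_n\lambda_n^{-1}=\infty$. Indeed, summing \eqref{eq:master} gives $\sum_{n<n_i}\lambda_n^{-1}\le2/\vartheta_i$ in place of \eqref{eq:time}, and the rest of the proof is unchanged. So diminishing step sizes do not restore convergence.
\end{remark}

\section{Sufficient Conditions for Convergence}\label{sec:pos}

We next give conditions on the running cost under which the controls converge strongly, whether or not $h$ is quadratic.

\begin{theorem}[Strong convergence]\label{thm:pos}
Let Assumptions~\ref{as:prob} and~\ref{as:h} hold, and let $\lambda\ge L$. In each of the following cases, $(u^n)$ converges in $L^2$ to an optimal control.
\begin{itemize}
\item[(i)] $h\in C^1(U)$, and $f_t$ is affine in $(x,u)$.
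\item[(ii)] $h\in C^1(U)$, $U$ is a polytope, $B$ is Lipschitz in $t$, and $f_t(x,u)=F_t(x)+k_t\cdot u$ with $F_t$ strongly convex uniformly in $t$.
\item[(iii)] $h$ is steep, and $f_t$ and $g$ are quadratic. In this case the limit minimizes $\cD(\cdot\mid u^0)$ among the optimal controls.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (i) and (ii). Pass to a subsequence that converges weakly to $u^*$ and generates a Young measure. The control $u^*$ is optimal. Let $x^*,p^*,\psi^*$ be the corresponding quantities, and put $e^n=u^n-u^*$. It suffices to show that $e^n\to0$ in measure along the subsequence, because $\cD(u^*\mid u^n)$ is nonincreasing and $D_h$ is continuous on $U\times U$.

\smallskip\noindent\textit{Step 1: Normal directions.}
Let $U_t$ be the face of $U$ that contains $u^*_t$ in its relative interior. Let $\Pi_t$ be the orthogonal projection onto the span of $U_t-u^*_t$. It is measurable in $t$, being the limit as $j\to\infty$ of the metric projections onto $j\bigl((U-u_t^*)\cap(u_t^*-U)\bigr)$.

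A probability measure on $U$ whose barycenter lies in a face is supported in that face. Applied to the Young measure, this gives
\begin{equation}\label{eq:normal}
(\mathrm{Id}-\Pi)e^n\to0\quad\text{in }L^2.
\end{equation}

\smallskip\noindent\textit{Step 2: Tangential directions.}
The face $U_t$ contains a relative ball of some radius $r_t>0$ about $u^*_t$. By \eqref{eq:dual},
\[
\nu^n_t\cdot(u^{n+1}_t-u^*_t)\ge r_t|\Pi_t\nu^n_t|.
\]
By \eqref{eq:master}, the integrals of the left side have a finite sum over all $n$. Hence $\sum_n|\Pi_t\nu^n_t|<\infty$ for a.e.\ $t$. Optimality of $u^*$ gives $\Pi_t\psi^*_t=0$ a.e., and $\psi^n-\psi^*=B^\top(p^n-p^*)$. Thus
\begin{equation}\label{eq:tang}
\Pi\xi^n=\Pi\xi^0-\sum_{j<n}\Pi\nu^j+N\bar p^{\,n},\qquad N=\Pi B^\top,\qquad\bar p^{\,n}=\frac1\lambda\sum_{j<n}(p^j-p^*).
\end{equation}

By Egorov's theorem, $[0,T]$ is, up to a null set, a countable union of sets $\Theta$ with two properties. The series $\sum_j\Pi\nu^j$ converges uniformly on $\Theta$, and the pseudoinverse $N^+$ is bounded on $\Theta$. In case (ii) there are finitely many faces, so we may also take $\Pi$ constant on $\Theta$.

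Fix such a set. Since $\nabla h$ is bounded, \eqref{eq:tang} shows that $N\bar p^{\,n}$ and $z^n:=N^+N\bar p^{\,n}$ are uniformly bounded on $\Theta$. Also $Nz^n=N\bar p^{\,n}$. Using $e^n\rightharpoonup0$, \eqref{eq:normal} and \eqref{eq:tang}, we obtain
\begin{equation}\label{eq:pair}
\sigma_h\int_\Theta|e^n|^2\le\int_\Theta\bigl(\xi^n-\nabla h(u^*)\bigr)\cdot e^n=\int_\Theta z^n\cdot Be^n+o(1).
\end{equation}
It remains to prove that the last integral tends to zero.

\smallskip\noindent\textit{Step 3: Case (i).}
Here $p^j-p^*$ solves the homogeneous adjoint equation. So the functions $z^n|_\Theta$ lie in a fixed space of dimension at most $d$. Being bounded, they are precompact in $L^2(\Theta)$, and the integral in \eqref{eq:pair} tends to zero.

\smallskip\noindent\textit{Step 4: Case (ii).}
Put $\hat x^n=x^n-x^*$. In terms of the Bregman divergences of $F_t$ and $g$,
\[
J(u^n)-J^*=\langle\nabla J(u^*),e^n\rangle+\int_0^TD_{F_t}(x^n_t\mid x^*_t)\dd t+D_g(x^n_T\mid x^*_T).
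\]
The first term is nonnegative. The second controls $\|\hat x^n\|_{L^2}^2$. The third controls $|\nabla g(x^n_T)-\nabla g(x^*_T)|^2$, because $g$ is convex with Lipschitz gradient. By \eqref{eq:rate} and the adjoint equation, the full sequence satisfies
\begin{equation}\label{eq:balance}
\|\hat x^n\|_{L^2}+\|p^n-p^*\|_{H^1}=o(n^{-1/2}),\qquad\text{and hence}\qquad\|\bar p^{\,n}\|_{H^1}=o(n^{1/2}).
\end{equation}

Let $\Pi_\Theta$ be the value of $\Pi$ on $\Theta$, and let $\mathcal T$ be the metric projection onto a sufficiently large ball of $\R^m$. Then
\[
\mathbf 1_\Theta z^n=G\,\mathcal T(\Pi_\Theta B^\top\bar p^{\,n}),\qquad G=\mathbf 1_\Theta N^+.
\]
Replacing $G$ by a matrix function $\tilde G\in C_c^\infty(0,T)$ changes the integral in \eqref{eq:pair} by at most $C\|G-\tilde G\|_{L^2}$, uniformly in $n$. Since $Be^n=\frac{\mathrm d}{\mathrm dt}\hat x^n-A\hat x^n$, integration by parts bounds the modified integral by
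\[
C_{\tilde G}\bigl(1+\|\bar p^{\,n}\|_{H^1}\bigr)\|\hat x^n\|_{L^2}.
\]
This tends to zero by \eqref{eq:balance}. Letting $\tilde G\to G$ in $L^2$ proves (ii).

\smallskip\noindent\textit{Step 5: Case (iii).}
Now let $u^*$ minimize $\cD(\cdot\mid u^0)$ among the optimal controls, and put $e^n=u^n-u^*$. The functional $J$ is convex and quadratic, so for some bounded operator $\mathcal A$,
\[
J(u^n)-J^*=\langle\nabla J(u^*),e^n\rangle+\tfrac12\|\mathcal Ae^n\|_{L^2}^2.
\]
Both terms are nonnegative, so $\|\mathcal Ae^n\|_{L^2}=o(n^{-1/2})$. Since $\nu^j=0$,
\[
\langle\xi^n-\xi^0,e^n\rangle=-\frac n\lambda\langle\nabla J(u^*),e^n\rangle-\frac1\lambda\sum_{j<n}\langle\mathcal Ae^j,\mathcal Ae^n\rangle\le o(1).
\]
By \eqref{eq:three}, this says that $\cD(u^*\mid u^n)\le\cD(u^*\mid u^0)-\cD(u^n\mid u^0)+o(1)$. All weak cluster points are optimal, so lower semicontinuity gives $\liminf_n\cD(u^n\mid u^0)\ge\cD(u^*\mid u^0)$. Hence $\cD(u^*\mid u^n)\to0$.
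\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The entropy with two actions}
Let $U=[0,1]$ and $h(u)=u\log u+(1-u)\log(1-u)$. Then \eqref{eq:alg} is the multiplicative update for relaxed controls with two actions. Here $h^*(\xi)=\log(1+e^\xi)$ has a nonzero third derivative at every $\xi\ne0$. The construction of Section~\ref{sec:constr} therefore produces nonconvergent trajectories around any constant mixture $\bar u\in(0,1)$ other than $\frac12$.

\subsection{A quartic terminal cost}
Consider $\dot x=u$, $x_0=0$ and $J=\frac14x_T^4$, as in \cite{FL}, with $U$ a compact interval around $0$. Every control of mean zero is optimal. By Theorem~\ref{thm:pos}(i), the controls converge in $L^2$ from every initial guess and for every mirror map $h\in C^1(U)$.

\subsection{Fuller's problem}
Consider $\ddot x=u$, $|u|\le1$ and $J=\int_0^Tx_t^2\dd t$. For nonzero initial data and large $T$, the optimal control switches infinitely often before it joins a singular arc, so bang-bang growth conditions fail. By Theorem~\ref{thm:pos}(iii), mirror descent with any steep mirror map converges to this control in $L^2$.

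\begin{remark}
The data in Theorem~\ref{thm:main} are smooth but not analytic. We do not know whether nonconvergence can occur for analytic data, or what the smallest state dimension is in which it occurs.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Baillon} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, \emph{J. Funct. Anal.} 28 (1978), 369--376.

\bibitem{BBT} H. H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, \emph{Math. Oper. Res.} 42 (2017), 330--348.

\bibitem{BBC} H. H. Bauschke, J. M. Borwein, and P. L. Combettes, Bregman monotone optimization algorithms, \emph{SIAM J. Control Optim.} 42 (2003), 596--636.

\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195 (2022), 553--603.

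\bibitem{BC} M. N. B\`ui and P. L. Combettes, Bregman forward-backward operator splitting, \emph{Set-Valued Var. Anal.} 29 (2021), 583--603.

\bibitem{CL} F. L. Chernousko and A. A. Lyubushin, Method of successive approximations for solution of optimal control problems, \emph{Optimal Control Appl. Methods} 3 (1982), 101--114.

\bibitem{Dunn} J. C. Dunn, Global and asymptotic convergence rate estimates for a class of projected gradient processes, \emph{SIAM J. Control Optim.} 19 (1981), 368--400.

\bibitem{FL} Y. Feng and J. Lu, Mirror descent for deterministic optimal control, arXiv:2605.02653, 2026.

\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{Jin} Q. Jin, Convergence rates of a dual gradient method for constrained linear ill-posed problems, \emph{Numer. Math.} 151 (2022), 841--871.

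\bibitem{KSSZ} B. Kerimkulov, D. \v{S}i\v{s}ka, \L. Szpruch, and Y. Zhang, Mirror descent for stochastic control problems with measure-valued controls, \emph{Stochastic Process. Appl.} (2025), 104765.

\bibitem{LW} W. Li and K. Wei, Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample, arXiv:2610.19853, 2026.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{PW} F. P\"orner and D. Wachsmuth, An iterative Bregman regularization method for optimal control problems with inequality constraints, \emph{Optimization} 65 (2016), 2195--2215.

\bibitem{PV} J. Preininger and P. T. Vuong, On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions, \emph{Comput. Optim. Appl.} 70 (2018), 221--238.

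\bibitem{Vis} A. Visintin, Strong convergence results related to strict convexity, \emph{Comm. Partial Differential Equations} 9 (1984), 439--466.

\end{thebibliography}

\end{document}
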